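# Lewis Deconvolution: Learning Arbitrary Mixtures of Discrete Distributions with Optimal Aperture

Claude

*Autonomous unpublished manuscript*

## Abstract

A topic model gives each document a latent distribution over $n$ words, but the learner sees only $K$ words drawn from it. Li, Rabani, Schulman and Swamy (STOC 2015) showed that any law of latent distributions with $d$-dimensional support can be learned to transportation distance $\varepsilon$ with document length, or *aperture*, $K=\widetilde O(d^{11}/\varepsilon^{10})$. We prove that the optimal aperture is $\Theta(d/\varepsilon)$, with no logarithmic factors and no dependence on $n$. Above this threshold and for $d\ge3$, the optimal number of documents is
$$\Big(\frac{\Theta(1)}{\varepsilon}\Big)^{d}\exp\Big(\Theta\Big(\frac{d^2}{K\varepsilon^2}\Big)\Big)+\widetilde\Theta\Big(\frac{n}{K\varepsilon^2}\Big),$$
where the tilde hides only powers of $\log n$. The supporting subspace is unknown, and we assume no anchor words, separation or parametric prior. The main tool is a polynomial approximation theorem for subspaces of $\ell_1$ with optimal dependence on the dimension, proved by building a Fourier window from Lewis weights.

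## 1 Introduction

Topic models, collaborative filtering and learning from repeated labels share a two-stage sampling process. A latent distribution $p$ is drawn from an unknown mixture $\vartheta$, and a few independent observations are then drawn from $p$. More documents can often be collected, but existing documents cannot be lengthened. The aperture is therefore a basic resource for learning $\vartheta$ (Rabani et al., 2014).

Li et al. (2015) introduced a general model in which the only assumption is that the support of $\vartheta$ has dimension $d$. Their algorithm uses $(d/\varepsilon)^{O(d)}$ documents of length $\widetilde O(d^{11}/\varepsilon^{10})$, together with a number of short documents that is cubic in $n$. However, the only lower bound on the aperture known to us in this model is $\Omega(1/\varepsilon)$. This gap leaves two questions: *how long must documents be for an arbitrary low-dimensional mixture to be learnable*, and *how many documents are needed at each length*?

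We answer both with an estimator that we call *Lewis deconvolution*. Our contributions are as follows.

- **The optimal aperture.** Length $\Theta(d/\varepsilon)$ is necessary and sufficient. This is smaller by a factor $1/\varepsilon$ than the length needed to estimate the latent distribution of a single document.
- **Polynomial approximation on subspaces of $\ell_1$.** Every 1-Lipschitz function on the unit ball of a $k$-dimensional subspace of $\ell_1^n$ is within $O(k/K)$ of a polynomial of degree $K$ (Theorem 1).
- **A finite-sample upper bound.** Our risk bound separates smoothing bias, deconvolution error and subspace error (Theorem 2). At $K\asymp d/\varepsilon^2$ and $d\ge3$, it requires $O(1/\varepsilon)^d+\widetilde O(n)$ documents. This improves the earlier aperture and both earlier sample sizes at once.
- **A matching lower bound.** One construction gives both the aperture threshold and the exponential cost of approaching it (Theorem 3).

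## 2 Related Work

**Mixtures of Discrete Distributions.** The closest work is Li et al. (2015). For mixtures with $s$ atoms, aperture $2s-1$ suffices and is needed for arbitrarily accurate recovery (Rabani et al., 2014), and Fan and Li (2023) give improved algorithms. Those bounds grow with the number of atoms, so they do not cover continuous mixtures. Other guarantees for topic models assume anchor words (Arora et al., 2012) or a Dirichlet prior (Anandkumar et al., 2012).

**Populations of Parameters.** For mixtures of coins, the optimal aperture is $\Theta(1/\varepsilon)$ (Li et al., 2015; Tian et al., 2017). Vinayak et al. (2019) obtain the rate $1/\sqrt{K\log N}$ from $N$ coins over a range of larger $K$. Multivariate moment-matching bounds are known on a given cube (Tian et al., 2017; Musco et al., 2025). Here the support is an unknown section of the simplex, with arbitrary shape.

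**Approximation and Fourier Methods.** Newman and Shapiro (1964) proved the rate $O(k/K)$ on the Euclidean ball. Through John's ellipsoid, this gives $O(k^{3/2}/K)$ for general norms. Kernels formed by squaring the Fourier transform of a window of small Dirichlet energy go back to Yudin (1976), and Naor (2024) studies this energy on convex bodies. Approximating before squaring, with error controlled by Plancherel's theorem, is an idea from quantum estimation (Jordan, 2005; Cornelissen et al., 2022). Our change of variables is a moment map, as in Cordero-Erausquin and Klartag (2015). The new ingredient is the window of Section 4.2, together with its bounded lift to $\mathbb R^n$. Our lower bound combines classical dimension counting (Lorentz, 1966) with local moment matching (Han et al., 2018).

## 3 Preliminaries

**Mixtures and Documents.** Let $\Delta_n$ be the probability simplex on $[n]$. For $1\le d<n$, let $\mathcal M(n,d)$ be the set of probability measures on $\Delta_n$ that are supported in some affine subspace of dimension $d$. The linear span of the support then has dimension at most $k=d+1$. We draw $p_1,\dots,p_N$ independently from $\vartheta\in\mathcal M(n,d)$. Document $i$ consists of $K$ independent words from $p_i$, and only the documents are observed.

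**Minimax Risk.** The transportation distance $W(\vartheta,\vartheta')$ is the infimum of $\mathbb E\|p-p'\|_1$ over couplings of $\vartheta$ and $\vartheta'$. Equivalently, it is the supremum of $\int F\,d(\vartheta-\vartheta')$ over 1-Lipschitz $F$. Define
$$R(n,d,K,N)=\inf_{\widehat\vartheta}\ \sup_{\vartheta\in\mathcal M(n,d)}\mathbb E\,W(\widehat\vartheta,\vartheta).$$

**Notation.** Distances and Lipschitz constants in $\mathbb R^n$ refer to $\ell_1$, and $|\cdot|$ is the Euclidean norm. The unitary Fourier transform on $\mathbb R^k$ is $\mathcal Fu(\theta)=(2\pi)^{-k/2}\int u(\xi)e^{-\mathrm i\langle\xi,\theta\rangle}d\xi$. We write $\lambda=\log(en)$ and $\bar d=\max\{d,3\}$. The constants $c,C>0$ are universal and may change between occurrences.

**Lewis Weights.** We use the following theorem of Lewis (1978); see also Cohen and Peng (2015). For every $k$-dimensional subspace $V\subseteq\mathbb R^n$, there are weights $r_w\ge0$ and unit vectors $v_w\in\mathbb R^k$, indexed by $w\in[n]$, such that
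$$\sum_w r_wv_wv_w^\top=I_k,\qquad V=\{L\theta:\theta\in\mathbb R^k\},\quad\text{where }(L\theta)_w=r_w\langle v_w,\theta\rangle. \tag{1}$$
Taking traces gives $\sum_wr_w=k$, and Cauchy–Schwarz gives $\|L\theta\|_1\le\sqrt k\,|\theta|$.

## 4 The Lewis Deconvolution Framework

Split each document into five blocks of $m=\lfloor K/5\rfloor$ words. Three blocks are used to estimate the subspace, and two to estimate the mixture within it. Let $\widehat p_i^{(b)}$ be the empirical distribution of block $b$ of document $i$.

### 4.1 Pilot Subspace

We first normalize word frequencies, in the spirit of Rabani et al. (2014). Set
$$a_w=\frac1n+\frac1N\sum_i\widehat p^{(1)}_{i,w},\qquad D=\operatorname{diag}(a)^{-1/2}.$$
Let $\widehat\Pi$ maximize $\sum_i\langle\Pi D\widehat p_i^{(2)},D\widehat p_i^{(3)}\rangle$ over orthogonal projections $\Pi$ of rank $k$. The pilot subspace is $\widehat V=D^{-1}\operatorname{range}(\widehat\Pi)$.

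### 4.2 A Window Adapted to the Subspace

Fix a subspace $V$ of dimension $k\ge2$, represented as in (1). For $g\in\mathbb R^k$, write $s_w=\langle v_w,g\rangle$ and define
$$\xi(g)=\sum_wr_w\arctan(s_w)\,v_w,\qquad H(g)=\sum_w\frac{r_wv_wv_w^\top}{1+s_w^2}\succeq\frac{I_k}{1+|g|^2}. \tag{2}$$
The Jacobian of $g\mapsto\xi(g)$ is $H$. The map is therefore strictly monotone, and it is a diffeomorphism onto a bounded open set $\Omega$. Regard $g$ as a function of $\xi\in\Omega$, and define the *lift* and the *window* by
$$\zeta_w(\xi)=\arctan s_w,\qquad \psi(\xi)\propto\prod_w\big(\cos\zeta_w(\xi)\big)^{2r_w},\qquad\int_\Omega\psi^2=1.$$
Set both to zero outside $\Omega$. On $\Omega$, the lift satisfies
$$\|\zeta(\xi)\|_\infty\le\pi/2,\qquad\langle\zeta(\xi),L\theta\rangle=\langle\xi,\theta\rangle. \tag{3}$$

For a bandwidth $T>0$ and any $p\in\mathbb R^n$, Plancherel's theorem shows that
$$h_p=\big|\mathcal F\big(\psi\,e^{\mathrm iT\langle\zeta,p\rangle}\big)\big|^2$$
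is a probability density on $\mathbb R^k$. If $\theta$ is drawn from $h_p$, then $L\theta/T$ is a noisy copy of $p$.

**Lemma 1 (Localization).** *For every $T>0$ and $p\in\mathbb R^n$,*
$$\int\|L\theta/T-p\|_1\,h_p(\theta)\,d\theta\le\frac{3k}{T}+3k^{3/2}\operatorname{dist}(p,V).$$

### 4.3 Polynomial Approximation and Identifiability

Let $f_m(t)=\sum_{j=0}^m(\mathrm it)^j/j!$. For real $t$, we have $|f_m(t)-e^{\mathrm it}|\le|t|^{m+1}/(m+1)!$. Suppose that $T\le m/12$ and $\|p\|_1\le1$. By (3), $|T\langle\zeta,p\rangle|\le\pi m/24\le m/e^2$, so the Taylor error is at most $e^{-m}$. Define
$$\widetilde h_p=\big|\mathcal F\big(\psi\,f_m(T\langle\zeta,p\rangle)\big)\big|^2.$$
Plancherel's theorem and Cauchy–Schwarz give
$$\|\widetilde h_p-h_p\|_{L^1}\le e^{-m}(2+e^{-m})\le3e^{-m}. \tag{4}$$
For each $\theta$, the value $\widetilde h_p(\theta)$ is a polynomial of degree at most $2m$ in $p$. This yields the following result, which is proved with Lemma 1 in Appendix A.

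**Theorem 1 (Approximation and identifiability).** *Let $K\ge2$.*

1. *Let $V\subseteq\ell_1^n$ have dimension $k\ge2$. Every 1-Lipschitz function on the unit ball of $V$ is uniformly within $111k/K$ of a polynomial of degree at most $K$.*
2. *If $\vartheta\in\mathcal M(n,d)$, and a mixture $\vartheta'$ on $\Delta_n$ induces the same law on $K$-word documents, then $W(\vartheta,\vartheta')\le222(d+1)/K$.*

### 4.4 From Polynomials to an Estimator

For $x\in\mathbb R^m$, define
$$U_j(x)=\binom mj^{-1}\sum_{|S|=j}\prod_{\ell\in S}x_\ell,\qquad G(x)=\sum_{j=0}^m\frac{\mathrm i^j}{j!}U_j(x).$$
If the coordinates of $x$ are independent with mean $t$, then $\mathbb EG(x)=f_m(t)$.

**Algorithm 1 (Lewis deconvolution at resolution $\varepsilon$).**

1. Compute $\widehat V$. Construct $L,\zeta,\psi$ for $V=\widehat V$, and set $T=k/\varepsilon$.
2. Let $\mathcal K=\{x\in\widehat V:\sum_wx_w=1,\ \|x\|_1\le3\}$. If $\mathcal K$ is empty, return any mixture. Otherwise choose a maximal $\varepsilon$-separated set $\mathcal S\subseteq\mathcal K$. Let $x(\theta)$ be the point of $\mathcal S$ nearest to $L\theta/T$, breaking ties in a fixed order.
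3. For each document $i$ and each block $b\in\{4,5\}$, with words $w_1,\dots,w_m$, compute
$$A_{i,b}=\mathcal F\big(\psi\cdot G(T\zeta_{w_1},\dots,T\zeta_{w_m})\big).$$
4. Let $\nu_i$ be the image of the signed measure $\operatorname{Re}(A_{i,4}\overline{A_{i,5}})\,d\theta$ under $x(\cdot)$. Set $\widehat\nu=N^{-1}\sum_i\nu_i$.
5. Find a probability measure $\widetilde\vartheta$ on $\mathcal S$ that is nearest to $\widehat\nu$ in the norm
$$\|\nu\|_*=\sup\Big\{\int F\,d\nu:\ F\text{ is 1-Lipschitz},\ |F|\le3\Big\}.$$
6. Move each atom of $\widetilde\vartheta$ to a nearest point of $\Delta_n$, and return the resulting mixture $\widehat\vartheta$.

On a set of diameter at most 6, such as $\mathcal S$, the $\|\cdot\|_*$ distance between probability measures equals $W$.

## 5 Instantiations for Label Distributions and Topic Models

**Label Distributions.** Take $V=\mathbb R^n$, with $r_w=1$ and $v_w$ the standard basis. Then $\zeta(\xi)=\xi$, and $\psi\propto\prod_w\cos^2\xi_w$ on a cube. Ahdritz et al. (2025) show that a predictor calibrated on $K$-tuples of labels has higher-order calibration error $O(n/\sqrt K)$, measured in $W$. For exact calibration on $K$-tuples, Theorem 1 improves this to $O(n/K)$.

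**Topic Models.** A model with $k$ topics has $d\le k-1$, whatever the topics and the law of their proportions. When topics overlap, the natural linear lift $(\langle v_w,\xi\rangle)_w$ can have large coordinates, which would raise the degree needed in (4). The arctangent lift bounds every coordinate while preserving the identity in (3) exactly. This is why neither a logarithmic factor nor a condition number enters the aperture.

## 6 Theoretical Results

**Theorem 2 (Finite-sample upper bound).** *Let $0<\varepsilon\le1$ and $m\ge12k/\varepsilon$. For every $\vartheta\in\mathcal M(n,d)$, Algorithm 1 satisfies*
$$\mathbb EW(\widehat\vartheta,\vartheta)\le C\Bigg[\underbrace{\varepsilon}_{\text{smoothing}}+\underbrace{\varepsilon\Big(\frac{26}\varepsilon\Big)^{\bar d/2}\frac{e^{8k^2/(m\varepsilon^2)}}{\sqrt N}}_{\text{deconvolution}}+\underbrace{\frac{\lambda k^2}{\sqrt m}\Big(\Big(\frac nN\Big)^{1/2}+\Big(\frac nN\Big)^{1/4}\Big)}_{\text{subspace estimation}}\Bigg]. \tag{5}$$
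*Consequently, $R(n,d,K,N)\le\varepsilon$ whenever*
$$K\ge\frac{Cd}\varepsilon\qquad\text{and}\qquad N\ge\Big(\frac C\varepsilon\Big)^{\bar d}\exp\Big(\frac{Cd^2}{K\varepsilon^2}\Big)+\frac{Cn\log^{11}(en)}{K\varepsilon^2}. \tag{6}$$

The proof is given in Appendix B. The two terms in (6) are added, so the vocabulary size never multiplies the exponential term.

**Theorem 3 (Worst-case lower bound).** *Let $1\le d<n$ and $0<\varepsilon\le c$. If $R(n,d,K,N)\le\varepsilon$, then*
$$K\ge\frac{cd}\varepsilon\qquad\text{and}\qquad N\ge\Big(\frac c\varepsilon\Big)^{d}\exp\Big(\frac{cd^2}{K\varepsilon^2}\Big)+\frac{cn}{K\varepsilon^2}.$$

The proof is given in Appendix C. Together, the theorems show that, for every $d\ge1$, the least aperture at which finitely many documents give error $\varepsilon$ is $\Theta(d/\varepsilon)$.

They also determine how extra documents compensate for short ones. Let $d\ge3$, write $N=(e^b/\varepsilon)^d$ with $b\ge C$, and suppose that $N\ge Cn\lambda^{11}/\varepsilon$. The least sufficient aperture is then
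$$\Theta\Big(\frac d\varepsilon+\frac d{b\,\varepsilon^2}\Big).$$
It falls from order $d/\varepsilon^2$ at constant $b$ to order $d/\varepsilon$ at $b\asymp1/\varepsilon$. Beyond that point, more documents improve it by at most a constant factor.

## 7 Conclusion

We determined the optimal aperture for learning an arbitrary low-dimensional mixture of discrete distributions, and its tradeoff with the number of documents. Two gaps remain in the document count: powers of $\log n$ in the vocabulary term, and the polynomial prefactor when $d\le2$. Neither affects the optimal aperture. Our guarantees are statistical, and we have not analyzed the running time of the Fourier integration in Algorithm 1.

## A Validity of the Window Construction

**Proof of Lemma 1.** We first bound the moments of $g$ under $\psi^2$, and then pass to the Fourier transform.

**Step 1: The inverse Jacobian.** By (2), $\|H^{-1}\|_{\rm op}\le1+|g|^2$. By (1) and Cauchy–Schwarz,
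$$\operatorname{tr}H^{-1}=\sum_wr_w\langle v_w,H^{-1}v_w\rangle\le\Big(\sum_wr_w(1+s_w^2)\Big)^{1/2}\Big(\sum_w\frac{r_w|H^{-1}v_w|^2}{1+s_w^2}\Big)^{1/2}.$$
The first sum on the right is $k+|g|^2$. The second is $\operatorname{tr}(H^{-2}H)=\operatorname{tr}H^{-1}$. Hence
$$\operatorname{tr}H^{-1}\le k+|g|^2.$$

**Step 2: Integration by parts.** Let $\Phi=\frac12\sum_wr_w\log(1+s_w^2)$, so that $\psi\propto e^{-2\Phi}$. We have $\nabla_g\Phi=Hg$. From now on all derivatives are taken in $\xi$. The Jacobian of $g$ is $H^{-1}$, so
$$\nabla\Phi=g,\qquad\nabla\psi=-2g\psi,\qquad|\nabla\zeta_w|=\frac{|H^{-1}v_w|}{1+s_w^2}\le1+|g|^2.$$

The vectors $v_w$ with $r_w>0$ span $\mathbb R^k$. Thus $\Phi\to\infty$ as $|g|\to\infty$, and the sublevel sets of $\Phi$ are compact subsets of $\Omega$. Choose a smooth nonincreasing $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Put $\chi_t=\chi(\Phi/t)$. Since $\chi'\le0$, Step 1 gives
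$$\begin{aligned}\operatorname{div}\big(\chi_t\psi^2|g|^2g\big)&=\chi_t\psi^2\big(|g|^2\operatorname{tr}H^{-1}+2g^\top H^{-1}g-4|g|^4\big)+t^{-1}\chi'(\Phi/t)\psi^2|g|^4\\&\le\chi_t\psi^2\big((k+2)|g|^2-|g|^4\big).\end{aligned}$$
The vector field has compact support, so its divergence integrates to zero. Writing $I_t=\int\chi_t\psi^2|g|^4$, we obtain
$$I_t\le(k+2)\int\chi_t\psi^2|g|^2\le(k+2)\sqrt{I_t}.$$
Monotone convergence gives $\int\psi^2|g|^4\le(k+2)^2$. Therefore
$$\|\nabla\psi\|_{L^2(\Omega)}\le2\sqrt{k+2},\qquad\|\psi\nabla\zeta_w\|_{L^2(\Omega)}\le k+3. \tag{7}$$

**Step 3: Localization.** Write $p=L\theta_0+\delta$, where $\|\delta\|_1=\operatorname{dist}(p,V)$, and set $\Psi=\psi e^{\mathrm iT\langle\zeta,\delta\rangle}$. By (7),
$$\|\nabla\Psi\|_{L^2(\Omega)}\le2\sqrt{k+2}+T(k+3)\|\delta\|_1.$$
The functions $\chi_t\Psi$ are smooth with compact support, and $\|\Psi\nabla\chi_t\|_{L^2}=O(1/t)$. They therefore converge to $\Psi$ in the Sobolev space $H^1(\mathbb R^k)$. In particular, the same gradient bound holds on all of $\mathbb R^k$.

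By (3), $h_p(\theta)=|\mathcal F\Psi(\theta-T\theta_0)|^2$. Plancherel's theorem gives $\int|\theta-T\theta_0|^2h_p=\|\nabla\Psi\|_{L^2}^2$. Since $\|L\theta/T-p\|_1\le\sqrt k\,|\theta-T\theta_0|/T+\|\delta\|_1$, we conclude that
$$\int\|L\theta/T-p\|_1h_p\le\frac{2\sqrt{k(k+2)}}T+\big(1+\sqrt k(k+3)\big)\|\delta\|_1.$$
For $k\ge2$, this is at most the stated bound. ∎

**Proof of Theorem 1.** For part 1, subtract a constant so that the given function $F$ vanishes at the origin. Extend it to a 1-Lipschitz function from $V$ to $[-1,1]$. In this proof, take $m=\lfloor K/2\rfloor\ge K/3$ and $T=m/12$. The function
$$Q(p)=\int F(L\theta/T)\,\widetilde h_p(\theta)\,d\theta$$
is a polynomial of degree at most $2m$. Its coefficients are finite because each coefficient of $\widetilde h_p$ is a finite sum of products of two $L^2$ functions. On the unit ball of $V$, Lemma 1 and (4) give
$$|Q(p)-F(p)|\le\frac{36k}m+3e^{-m}\le\frac{37k}m\le\frac{111k}K.$$

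For part 2, the law of a document determines the expectation of every polynomial in $p$ of degree at most $K$. In particular, it determines $\mathbb E\,pp^\top$, whose range is the span of the support. Both mixtures therefore lie in the unit ball of one subspace of dimension $d+1$. Apply part 1 to each function in the dual formula for $W$. ∎

## B Upper Bound

### B.1 Auxiliary Results

**Proof Roadmap.** Lemma 2 controls the pilot subspace. Lemma 3 controls the noise contributed by one document, and Lemma 4 averages that noise in transportation distance. Appendix B.2 combines them, and Appendix B.3 proves them.

**Lemma 2 (Subspace error).** *Fix $p_1,\dots,p_N\in\Delta_n$ spanning a space of dimension at most $k$. Let $\eta_i=\operatorname{dist}(p_i,\widehat V)$ and $\bar\eta=N^{-1}\sum_i\eta_i$. Then*
$$\mathbb E\bar\eta\le C\lambda\sqrt{k/m}\,\big((n/N)^{1/2}+(n/N)^{1/4}\big).$$

**Lemma 3 (Second moment).** *Let $T\le m/12$, and let $X_1,\dots,X_m$ be i.i.d. in $[-\pi T/2,\pi T/2]$. Then $\mathbb E|G(X)|^2\le4e^{8T^2/m}$.*

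**Lemma 4 (Averaging signed measures).** *Let $0<\varepsilon\le1$. Let $\mathcal S$ be an $\varepsilon$-separated set of diameter at most 6 in a $d$-dimensional affine subspace of $\ell_1^n$. If $\nu_1,\dots,\nu_N$ are independent random signed measures on $\mathcal S$ with $\mathbb E\|\nu_i\|_1^2\le B^2$, then*
$$\mathbb E\Big\|\frac1N\sum_i(\nu_i-\mathbb E\nu_i)\Big\|_*\le C\varepsilon\Big(\frac{26}\varepsilon\Big)^{\bar d/2}\frac B{\sqrt N}.$$

### B.2 Proof of Theorem 2

Let $\vartheta_N$ be the empirical measure of $p_1,\dots,p_N$. Condition on these vectors and on the first three blocks of every document.

**Step 1: The rounding set.** Suppose that $\eta_i\le1/2$. Choose $p'\in\widehat V$ at distance $\eta_i$ from $p_i$, and set $x=p'/\sum_wp'_w$. Then $\|x\|_1\le(1+\eta_i)/(1-\eta_i)\le3$, so $x\in\mathcal K$. Also $\|x-p'\|_1\le3\eta_i$.

If $\mathcal K$ is empty, every $\eta_i$ must therefore exceed $1/2$, and the loss is at most $2\le4\bar\eta$. Assume from now on that $\mathcal K$ is nonempty. It has affine dimension at most $d$, and all its points are within distance 4 of each $p_i$. Hence, for every $i$,
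$$\operatorname{dist}(p_i,\mathcal S)\le8\eta_i+\varepsilon.$$

**Step 2: Bias.** Let $\nu^\star$ be the image of the probability measure $N^{-1}\sum_ih_{p_i}\,d\theta$ under $x(\cdot)$. Nearest-point rounding gives
$$\|x(\theta)-p_i\|_1\le2\|L\theta/T-p_i\|_1+\operatorname{dist}(p_i,\mathcal S).$$
Lemma 1 now yields $W(\nu^\star,\vartheta_N)\le7\varepsilon+Ck^{3/2}\bar\eta$.

Blocks 4 and 5 are conditionally independent, so $\mathbb E[A_{i,4}\overline{A_{i,5}}]=\widetilde h_{p_i}$. By (4), $\|\mathbb E\widehat\nu-\nu^\star\|_*\le9e^{-m}\le\varepsilon$.

**Step 3: Variance.** Set $B=4e^{8T^2/m}$. Plancherel's theorem and Lemma 3 give $\mathbb E\|A_{i,b}\|_{L^2}^2\le B$. Thus
$$\mathbb E\|\nu_i\|_1^2\le\mathbb E\|A_{i,4}\|_{L^2}^2\;\mathbb E\|A_{i,5}\|_{L^2}^2\le B^2.$$
By Lemma 4, $\mathbb E\|\widehat\nu-\mathbb E\widehat\nu\|_*$ is at most a constant times the second term of (5). The choice of $\widetilde\vartheta$ gives $W(\widetilde\vartheta,\nu^\star)\le2\|\widehat\nu-\nu^\star\|_*$.

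**Step 4: Combining the errors.** Remove the conditioning. Round $\vartheta$ and $\vartheta_N$ to a maximal $\varepsilon$-separated subset of the support of $\vartheta$. Lemma 4 with $B=1$ gives
$$\mathbb EW(\vartheta_N,\vartheta)\le2\varepsilon+C\varepsilon(26/\varepsilon)^{\bar d/2}/\sqrt N.$$
Moving a point to a nearest point of $\Delta_n$ at most doubles its distance to any point of $\Delta_n$. Hence $W(\widehat\vartheta,\vartheta)\le2W(\widetilde\vartheta,\vartheta)$. The triangle inequality and Lemma 2 prove (5).

**Step 5: The number of documents.** Write $\rho=d^2/(K\varepsilon^2)$ and $y=\lambda^2k^4/(m\varepsilon^2)$. Since $k\le2d$ and $m\ge K/10$, we have $y\le C\lambda^2d^2\rho$. The right side of (5) is $O(\varepsilon)$ once
$$N\ge(26/\varepsilon)^{\bar d}e^{C\rho}\qquad\text{and}\qquad N\ge n\max\{y,y^2\}.$$
Let $s=\max\{d,\rho\}$.

- If $s\le\lambda$, then $y\le C\lambda^5$ and $y\le C\lambda^6/(K\varepsilon^2)$. Hence $n\max\{y,y^2\}\le Cn\lambda^{11}/(K\varepsilon^2)$.
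- If $s>\lambda$, then $n\le e^s$ and $y\le Cs^5$. Hence $n\max\{y,y^2\}\le Ce^{2d+2\rho}$.

In both cases (6) suffices. Running the algorithm at a small constant multiple of $\varepsilon$ completes the proof. ∎

### B.3 Proofs of Auxiliary Results

**Proof of Lemma 2.** Let $\bar p=N^{-1}\sum_ip_i$, and consider the event that $\bar p_w\le2a_w$ for all $w$. It can fail only at words with $\bar p_w>2/n$. By a Chernoff bound, its failure probability is at most
$$\min\{1,\ ne^{-Nm/(4n)}\}\le\sqrt{8\lambda n/(Nm)}.$$
Since $\bar\eta\le1$, this contribution is within the claimed bound. Condition on a realization of the first blocks for which the event holds.

Put $z_i=D(\widehat p_i^{(2)}-p_i)$ and $z_i'=D(\widehat p_i^{(3)}-p_i)$. These vectors are independent and centered, and $z_i'$ has the same law as $z_i$. Moreover,
$$\mathbb E|z_i|^2\le\frac nm,\qquad\sum_i\mathbb Ez_iz_i^\top\preceq\frac Nm\operatorname{diag}(\bar p_w/a_w)\preceq\frac{2N}mI. \tag{8}$$

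Let $Y,Z,Z'$ be the matrices with columns $Dp_i/\sqrt N$, $z_i/\sqrt N$ and $z_i'/\sqrt N$. Let $\Pi$ be a rank-$k$ orthogonal projection with $\Pi Y=Y$, and let $Q$ be the orthogonal projection onto the row space of $Y$. Set $\ell=\|(I-\widehat\Pi)Y\|_F$.

Optimality of $\widehat\Pi$ means that $\langle(\widehat\Pi-\Pi)(Y+Z),Y+Z'\rangle\ge0$. Expand this inequality, using $Y=YQ$ and the fact that $\widehat\Pi-\Pi$ has nuclear norm at most $2k$. We get
$$\ell^2\le\ell\,\|(Z+Z')Q\|_F+2k\|ZZ'^\top\|_{\rm op},$$
and therefore
$$\ell\le\|(Z+Z')Q\|_F+\sqrt{2k\|ZZ'^\top\|_{\rm op}}. \tag{9}$$
By (8) and $\operatorname{tr}Q\le k$, we have $\mathbb E\|(Z+Z')Q\|_F^2\le2kn/(Nm)$.

For the second term we use Theorem I of Tropp (2016). For independent centered $n\times n$ matrices $S_i$, it gives
$$\mathbb E\Big\|\sum_iS_i\Big\|_{\rm op}\le C\sqrt{\lambda v}+C\lambda\big(\mathbb E\max_i\|S_i\|_{\rm op}^2\big)^{1/2},$$
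where $v$ is the larger of $\|\sum_i\mathbb ES_iS_i^\top\|_{\rm op}$ and $\|\sum_i\mathbb ES_i^\top S_i\|_{\rm op}$.

Take $S_i=z_iz_i'^\top$. By (8), $v\le2Nn/m^2$. Since $|z_i|\le\sqrt n\,|\widehat p_i^{(2)}-p_i|$, the bounded differences inequality gives $\mathbb P\{|z_i|>(1+t)\sqrt{n/m}\}\le e^{-t^2}$. A union bound then shows that $(\mathbb E\max_i\|S_i\|_{\rm op}^2)^{1/2}\le C(n/m)\log(2N)$. Consequently,
$$\mathbb E\|ZZ'^\top\|_{\rm op}\le\frac{C\lambda}m\Big(\sqrt{\frac nN}+\frac{n\log(2N)}N\Big)\le\frac{C\lambda^2}m\Big(\sqrt{\frac nN}+\frac nN\Big).$$
The last step uses $\log(2N)\le C\lambda$ if $N\le n^2$, and $\sqrt{n/N}\log(2N)\le C$ otherwise.

Finally, $\sum_wa_w=2$, so Cauchy–Schwarz gives $\eta_i\le\sqrt2\,|(I-\widehat\Pi)Dp_i|$. Thus $\bar\eta\le\sqrt2\,\ell$, and (9) proves the lemma. ∎

**Proof of Lemma 3.** Let $\tau=\pi T/2\le m/e^2$. Write $t=\mathbb EX_1$ and $\sigma^2=\operatorname{Var}X_1\le\tau^2$. Substituting $U_j(X)=\sum_l\binom jlt^{j-l}U_l(X-t\mathbf 1)$ gives
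$$G(X)=\sum_{l=0}^m\frac{\mathrm i^l}{l!}f_{m-l}(t)\,U_l(X-t\mathbf 1).$$
The variables $U_l(X-t\mathbf 1)$ are orthogonal, with second moments $\sigma^{2l}/\binom ml$. The Taylor remainder bound gives
$$\frac{\tau^l}{l!}|f_{m-l}(t)|\le\frac{\tau^l}{l!}+\binom{m+1}l\frac{\tau^{m+1}}{(m+1)!}.$$
Using $l!\binom ml\ge(m/e)^l$ and the triangle inequality in $\ell_2$, we obtain
$$\big(\mathbb E|G(X)|^2\big)^{1/2}\le\Big(\sum_l\frac{(e\tau^2/m)^l}{l!}\Big)^{1/2}+\frac{(2\tau)^{m+1}}{(m+1)!}\le e^{e\tau^2/(2m)}+1\le2e^{4T^2/m}.\qquad∎$$

**Proof of Lemma 4.** We adapt the multiscale argument of Dudley (1969). Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $\mathcal S_J=\mathcal S$. For $0\le j<J$, let $\mathcal S_j$ be a maximal $2^{-j}$-separated subset of $\mathcal S$. A volume comparison gives $|\mathcal S_j|\le(13\cdot2^j)^{\bar d}$ for all $j\le J$.

Let $\pi_J$ be the identity, and obtain $\pi_{j-1}$ by following $\pi_j$ with a nearest-point map to $\mathcal S_{j-1}$. For 1-Lipschitz $F$, the difference $F\circ\pi_j-F\circ\pi_{j-1}$ is a function of $\pi_j$ bounded by $2^{1-j}$. Telescoping gives
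$$\|\nu\|_*\le3\sum_{j=0}^J2^{-j}\|\pi_j\nu\|_1,$$
where $\pi_j\nu$ is the image measure.

Take $\nu=N^{-1}\sum_i(\nu_i-\mathbb E\nu_i)$. Independence and $|\pi_j\nu_i|\le\|\nu_i\|_1$ give $\mathbb E|\pi_j\nu|^2\le B^2/N$. Hence $\mathbb E\|\pi_j\nu\|_1\le(13\cdot2^j)^{\bar d/2}B/\sqrt N$. Since $\bar d\ge3$, the resulting sum is geometric with ratio at least $\sqrt2$. It is therefore at most a constant times its last term. ∎

## C Worst-Case Lower Bound

**Proof of Theorem 3.** We construct many pairs of well-separated mixtures with matching moments, and hide one bit in each pair. Set $\alpha=1/(261\varepsilon)$, and take $\varepsilon$ small enough that $\alpha\ge32$.

**Step 1: A packing.** For $x\in[0,1]^d$, define a distribution on the first $d+1$ words by
$$p(x)_j=\frac{1+x_j}{3d}\quad(j\le d),\qquad p(x)_{d+1}=1-\sum_{j\le d}p(x)_j\ge\frac13.$$
Direct calculation gives
$$\|p(x)-p(x')\|_1\ge\frac{\|x-x'\|_1}{3d},\qquad\chi^2\big(p(x)\,\|\,p(x')\big)\le\|x-x'\|_\infty^2. \tag{10}$$
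Let $\mathcal X\subseteq[0,1]^d$ be a maximal $48d\varepsilon$-separated set in $\ell_1$. Its image under $p$ is $16\varepsilon$-separated. A ball of radius $48d\varepsilon$ has volume $(96d\varepsilon)^d/d!\le\alpha^{-d}$, so $|\mathcal X|\ge\alpha^d$.

**Step 2: Local moment matching.** Fix integers $u\ge0$ and $q\ge1$ with
$$8q(u+1)\le\alpha. \tag{11}$$
Set $\Gamma=\binom{ud+d}d+1\le(4(u+1))^d$. Partition $[0,1]^d$ into $q^d$ cubes of side $1/q$. Within each cube, form as many disjoint groups of $\Gamma$ points of $\mathcal X$ as possible. At most $q^d\Gamma\le|\mathcal X|/2$ points are left over. The number of groups is thus
$$M\ge\Big(\frac\alpha{8(u+1)}\Big)^d.$$

The polynomials of degree at most $ud$ form a space of dimension $\Gamma-1$. Each group $j$ therefore carries a nonzero signed measure that annihilates all of them. Its normalized positive and negative parts are probability measures $\mu_j^+$ and $\mu_j^-$. They have disjoint supports and equal moments up to degree $ud$.

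**Step 3: Closeness of the document laws.** Let $P_j^\pm=\int p(x)^{\otimes K}d\mu_j^\pm(x)$. Fix $x_0$ in the cube containing group $j$, and put $\delta_x=p(x)/p(x_0)-1$. Relative to $p(x_0)^{\otimes K}$, the density of $P_j^+-P_j^-$ at $(w_1,\dots,w_K)$ is
$$\sum_{S\subseteq[K]}\int\prod_{l\in S}\delta_x(w_l)\,d(\mu_j^+-\mu_j^-)(x).$$
The summands are orthogonal because every $\delta_x$ has mean zero. Those with $|S|\le ud$ vanish because $\delta_x$ is affine in $x$. By (10), each remaining summand has $L^2$ norm at most $2q^{-|S|}$. Hence
$$\|P_j^+-P_j^-\|_1\le\beta,\qquad\beta=2\min\Big\{1,\Big(\sum_{ud<l\le K}\binom Klq^{-2l}\Big)^{1/2}\Big\}.$$

**Step 4: Reduction to testing.** We apply Assouad's argument. For $\sigma\in\{+,-\}^M$, let $\vartheta_\sigma\in\mathcal M(n,d)$ be the image of $M^{-1}\sum_j\mu_j^{\sigma_j}$ under $p$. Separation and disjointness of the supports give
$$W(\vartheta_\sigma,\vartheta_{\sigma'})\ge\frac{16\varepsilon}M\,\big|\{j:\sigma_j\ne\sigma_j'\}\big|.$$
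Changing one sign changes the law of the $N$ documents by at most $N\beta/(2M)$ in total variation.

Suppose that $N\beta\le M$, and draw $\sigma$ uniformly. Every estimate of $\sigma$ then errs in each coordinate with probability at least $1/4$. Given any $\widehat\vartheta$, choose $\widehat\sigma$ to minimize $W(\widehat\vartheta,\vartheta_{\widehat\sigma})$. The triangle inequality gives
$$\mathbb EW(\widehat\vartheta,\vartheta_\sigma)\ge\tfrac12\,\mathbb EW(\vartheta_{\widehat\sigma},\vartheta_\sigma)\ge2\varepsilon.$$
This contradicts $R\le\varepsilon$. Thus, for all $u,q$ satisfying (11),
$$N\beta>M. \tag{12}$$

**Step 5: The aperture.** Take $q=1$ and $u=\lfloor\alpha/8\rfloor-1\ge\alpha/16$. If $K\le ud$, then $\beta=0$, which contradicts (12). Hence $K>\alpha d/16$. This is the first claim.

**Step 6: The exponential term.** Let $z=\alpha^2d/K$. By Step 5, $z<16\alpha$. Set
$$C_0=1024e^5,\qquad u=\lfloor z/C_0\rfloor,\qquad q=\Big\lfloor\frac\alpha{8(u+1)}\Big\rfloor.$$
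Then $q\ge1$ and (11) holds. If $u\ge1$, we have $q\ge\alpha/(32u)$. For $l>ud$ it follows that
$$\binom Klq^{-2l}\le\Big(\frac{eK}{udq^2}\Big)^l\le\Big(\frac{1024eu}z\Big)^l\le e^{-4l}.$$
Hence $\beta\le2e^{-2ud}$, a bound that also holds when $u=0$. By (12) and $u+1\le e^u$,
$$N>\frac12\Big(\frac\alpha8\Big)^de^{ud}\ge\frac12\Big(\frac\alpha{8e}\Big)^d\exp\Big(\frac{\alpha^2d^2}{C_0K}\Big).$$

**Step 7: The vocabulary term.** If $\vartheta$ is a point mass at $p$, the data are $NK$ independent draws from $p$. The mean of $\widehat\vartheta$ estimates $p$ with $\ell_1$ error at most $W(\widehat\vartheta,\vartheta)$. The minimax $\ell_1$ risk for a distribution on $n\ge2$ symbols from $NK$ draws is at least $c\min\{1,\sqrt{n/(NK)}\}$ (see, e.g., Han et al., 2015). Therefore $N\ge cn/(K\varepsilon^2)$.

Averaging this bound with that of Step 6 and decreasing $c$ proves the second claim. ∎
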